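# The complexity of computing graph $p$-Laplacian eigenpairs of prescribed linear index for $p>3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph $p$-Laplacian eigenpair has linear index $k$ when it is the $k$-th eigenpair of the weighted Laplacian whose weights it induces. Such an eigenpair exists for every $k$ up to the number of internal nodes, and we study how hard it is to find one. We fix a rational $p>3$ and consider weighted graphs with Dirichlet boundary, with the weights and the tolerance written in binary. Index one can be computed in polynomial time, and index two is PLS-complete. For every fixed $k\ge3$, finding any approximate eigenpair of linear index $k$ is hard for PLS, PPA and PPP simultaneously, and indeed for the class of total search problems associated with Frege proofs. Hence, unless PPA and PPP are contained in PLS, no iteration with efficiently computable steps and merit function solves this problem on all graphs, however many steps it takes. The range $2<p\le3$ remains open.

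## 1. Introduction

The eigenpairs of the graph $p$-Laplacian are the critical values and points of the Rayleigh quotient
$$\mathcal R_p(f)=\frac{\|\nabla f\|_p^p}{\|f\|_p^p}.$$
They describe cuts of the graph when $p$ is close to one [3] and distances when $p$ is large [5]. The survey [7] covers the theory and its applications. The spectrum can be much larger than the number of nodes [4], so a numerical method needs a way to specify which eigenpair it is looking for.

Deidda, Segala and Putti [6] proposed a natural one. For $p>2$, every eigenpair solves a linear weighted Laplacian eigenproblem. Its position $k$ in that linear spectrum is its *linear index*, and it determines the Morse index of $\mathcal R_p$. They introduced energy functions $\mathcal E_{p,k}$ whose differentiable saddle points give eigenpairs of index $k$, together with a gradient scheme to compute them. The scheme often converges and sometimes oscillates, and its analysis was left open. The local min-max method of [23] also targets a given Morse index, and continuation from spanning trees is suggested in [1]. The question behind these works is whether some method can be guaranteed to find an eigenpair of prescribed index.

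Hardness results for extremal values, such as [12], do not answer this question, because here any eigenpair of the right index is acceptable. A solution always exists and can be checked with one linear eigenvalue computation. The problem thus belongs to TFNP, the class of total search problems. Its main subclasses correspond to existence proofs: PLS to descent of a potential [15], PPA to parity and path following, and PPP to the pigeonhole principle [20]. Computing a Nash equilibrium of a bimatrix game lies in PPA, factoring has a randomized reduction to PPA [14], and finding hash collisions lies in PPP.

The closest earlier results concern other stationary points. Constrained stationary points are complete for the intersection of PLS with the subclass PPAD of PPA [8], even for quadratic programs [9]. Unconstrained stationary points of first or second order are PLS-complete [13, 18]. Finding a Nash equilibrium of positive index is complete for a subclass of PPP [17].

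In this paper we show that, for fixed rational $p>3$ and with weights and tolerance in binary, the difficulty of the eigenproblem changes twice as the index grows:

| Linear index | Complexity |
|---|---|
| $k=1$ | polynomial time |
| $k=2$ | PLS-complete |
| every fixed $k\ge3$ | hard for PLS, PPA, PPP and the Frege class of [22] |

The first line follows from a known convexity property. The last line is the main result. Unless these classes collapse, it excludes efficient algorithms, and it also excludes convergence proofs based on an efficiently computable merit function.

The proof has two parts. We first build a smooth function whose mountain passes solve a given search problem. We then force this function on a $p$-Laplacian. The second part must overcome the rigidity of the operator: each edge is a convex attraction between two nodes, and only $k-1$ unstable directions are available. It must also control the whole spectrum, since a single stray eigenpair of index $k$ would make the instance easy.

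We borrow several ideas. The comparison of neighboring computations in Section 4.1 is in the spirit of the local improvement principles of [16], and Section 4.2 builds a discrete Morse function in the sense of Forman [10]. Circuits are simulated by penalty terms in [9]. Our use of one unstable direction to obtain interactions of both signs recalls Smale's construction for competitive systems [21].

## 2. Preliminaries and Notation

Let $\mathcal G$ be a connected graph with edge weights $\omega$, boundary $B$ and $N$ internal nodes. Put $w_{uv}=\omega_{uv}^p$, $b_u=\sum_{v\in B}\omega_{uv}^p$ and $\phi(t)=|t|^{p-2}t$. For a function $f$ on the internal nodes,
$$\mathcal J(f):=\|\nabla f\|_p^p=\sum_{\{u,v\}}w_{uv}|f_u-f_v|^p+\sum_ub_u|f_u|^p .$$
We call $b_u$ the potential at $u$. With the weights $\mu=|\nabla f|^{p-2}$ and $\nu=|f|^{p-2}$ of [6], let $A=A(\lambda,f)=\Delta_\mu-\lambda\operatorname{diag}(\nu)$, that is,
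$$\langle\xi,A\xi\rangle=\sum_{\{u,v\}}w_{uv}|f_u-f_v|^{p-2}(\xi_u-\xi_v)^2+\sum_u(b_u-\lambda)|f_u|^{p-2}\xi_u^2. \tag{2.1}$$
The function $\mathcal J-\lambda\|\cdot\|_p^p$ has gradient $pAf$ and Hessian $p(p-1)A$. The eigenvalue equation is $Af=0$. We write $D$ for derivatives and $\theta_1\le\theta_2\le\cdots$ for the eigenvalues of a symmetric matrix.

**Definition 2.1 (Linear index).** An eigenpair $(\lambda,f)$ has linear index $k$ if $\theta_k(A)=0$.

When $\nu>0$, this says that $\lambda$ is the $k$-th eigenvalue of $\Delta_\mu\xi=\lambda\operatorname{diag}(\nu)\xi$. A multiple eigenvalue is given all the indices that it occupies.

**Definition 2.2 (The problem $\mathrm{Eig}(p,k)$).** Given a graph with $N\ge k$ and rational weights, and a rational $\varepsilon>0$, all in binary, find rational $\lambda$ and $f$ such that
$$\|f\|_\infty=1,\qquad |Af|\le\varepsilon,\qquad|\theta_k(A)|\le\varepsilon .$$

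As usual, these inequalities are tested with a margin: the verifier accepts only solutions, and it accepts all solutions of tolerance $\varepsilon/2$. Reductions are polynomial-time and many-one.

A *run* consists of a length $T$, an initial string $H_0\in\{0,1\}^m$ and a transition map $\mathrm{next}(t,\cdot)$ on $\{0,1\}^m$. A *table* is any map $H:\{0,\dots,T\}\to\{0,1\}^m$. A *flaw* of a table is an inequality $H(0)\ne H_0$ or $H(t+1)\ne\mathrm{next}(t,H(t))$.

**Definition 2.3 (The class $\mathcal F$).** A TFNP problem belongs to $\mathcal F$ if the following two conditions hold.

1. Each instance determines a run, with $T$ (in binary), $H_0$ and $\mathrm{next}$ computable in polynomial time.
2. Some polynomial-time algorithm, given the instance and query access to any table, returns a solution or a flaw.

This is the class that Thapen [22] attaches to polynomial-space computations and characterizes by Frege proofs. We use a single run, since several runs can be concatenated. We need only the definition and the following fact from [22], whose short proof is included in Appendix A.

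**Lemma 2.4.** *The class $\mathcal F$ contains PLS, PPA and PPP.*

**Convention on parameters.** A quantity is *moderate* if it is bounded by $2^{\mathrm{poly}}$ in the size of the instance. We choose a fixed number of parameters, one after another. The symbols $C$, $1/c$ and $O(1)$ denote moderate bounds that depend only on parameters already fixed. The symbol $o(1)$ denotes $O(1)$ times a fixed positive power of the small parameter being chosen. Each parameter can therefore be taken with polynomially many digits.

## 3. The Search for an Eigenpair of Prescribed Index

We state the results here and prove the two theorems in Sections 4–6. The first statement shows that the problem is total.

**Proposition 3.1.** *For $p>2$ and $1\le k\le N$ there is an eigenpair of linear index $k$. For rational $p>2$, the problem $\mathrm{Eig}(p,k)$ belongs to TFNP.*

*Proof.* The quotient $\mathcal R_p$ is a $C^2$ function on $\mathbb{RP}^{N-1}$, hence a $C^2$ limit of Morse functions. Each of these has a critical point of index $k-1$, because $H_{k-1}(\mathbb{RP}^{N-1};\mathbb Z_2)\neq0$ [19]. A limit of such points is an eigenfunction $f$, and the restriction of $A$ to $f^\perp$ has $k-1$ nonpositive eigenvalues followed by $N-k$ nonnegative ones. Since $Af=0$, we get $\theta_k(A)=0$. The matrix $A$ is Hölder continuous in $(\lambda,f)$ with moderate constant, so rounding gives a solution of polynomial length. ∎

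**Theorem 3.2.** *For every fixed rational $p>3$ and every fixed $k\ge3$, every problem in $\mathcal F$ reduces to $\mathrm{Eig}(p,k)$.*

**Theorem 3.3.** *For every fixed rational $p>3$, the problem $\mathrm{Eig}(p,1)$ is solvable in polynomial time, and $\mathrm{Eig}(p,2)$ is PLS-complete.*

Call an iteration a *descent method* if it has the following properties. Its states have polynomial length. Its initial state, its step and a rational merit function are computable in polynomial time. The merit decreases at each step until a solution is reached. The existence of such a method places a problem in PLS, so Theorem 3.2 and Lemma 2.4 give the following.

**Corollary 3.4.** *Let $p>3$ be rational and $k\ge3$. If a descent method solves $\mathrm{Eig}(p,k)$, in any number of steps, then $\mathrm{PPA}\cup\mathrm{PPP}\subseteq\mathrm{PLS}$. If $\mathrm{Eig}(p,k)$ is solvable in polynomial time, then so is every problem in PLS, PPA and PPP.*

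The reduction passes through several functions, all of which share one property.

**Definition 3.5.** A point $x$ is a *$\delta$-pass* of a $C^2$ function $F$ if $|DF(x)|\le\delta$ and $\theta_2(D^2F(x))\ge-\delta$. The function *encodes* an instance if, for some $\delta$ with $1/\delta$ moderate, a solution can be computed in polynomial time from any $\delta$-pass.

On a sphere we use the Riemannian derivatives. Decoding will always consist of an affine map followed by rounding.

**Lemma 3.6 (Slicing).** *Let $x=\iota(u)$ be a $\delta$-pass of $F$. Suppose that at $u$ the first two derivatives of $\iota$ have norm at most $C\ge1$, and those of $F\circ\iota-G$ have norm at most $\delta$. Then $u$ is a $3C^2\delta$-pass of $G$.*

*Proof.* The gradient bound is immediate. We have $D^2(F\circ\iota)=D\iota^TD^2F\,D\iota+DF\cdot D^2\iota$. Thus, if $D^2G<-3C^2\delta$ on a plane, then $D\iota$ maps it to a plane on which $D^2F<-\delta$. ∎

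## 4. From Computations to Mountain Passes

Fix an instance of a problem in $\mathcal F$. In this section we encode it by a function on $\mathbb R^7$.

### 4.1. Two roots and a ranking of pairs

**Lemma 4.1.** *There is a set $U=\{0,\dots,n_0\}$ of moderate size with the following polynomial-time computable data.*

1. *A map $S:U\to U$ with two fixed points $\mathsf 0,\mathsf 1$, called roots, and a nonnegative integer height such that $\operatorname{ht}(Su)<\operatorname{ht}(u)$ for every other $u$.*
2. *A nonnegative integer rank for each unordered pair, which is zero exactly for the pairs $\{u,u\}$ and $\{u,Su\}$.*
3. *For each pair $\{u,v\}$ of positive rank, either a chain $u,u',v',v$ whose three consecutive pairs have smaller rank, or a solution of the instance. In the second case the pair is called open.*

*Proof.* We may assume that the algorithm of Definition 2.3 makes exactly $m'$ queries, and that it has queried the entries of any flaw that it reports. Order the possible sequences of answers lexicographically, and identify them with the integers $0\le a<\Omega=2^{mm'}$. Let $T_a$ be the set of times queried when the answers are $a$, and put $T_\Omega=\emptyset$.

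Let $\alpha(H)$ be the sequence of answers given by a table $H$. Whether $\alpha(H)<a$ can be decided from the restriction of $H$ to $T_a$, because the two sequences produce the same queries up to their first disagreement.

A *state* is a triple $(a,t,\rho)$, where $0\le a\le\Omega$, $0\le t\le T$, and $\rho$ is a partial table with domain $\{t\}\cup(T_a\cap[0,t])$. Its height is $T-t+1$.

- If $t<T$, the map $S$ increases $t$ by one, appends the entry $\mathrm{next}(t,\rho(t))$, and forgets the entry at $t$ unless $t\in T_a$.
- If $t=T$, the map $S$ gives $\mathsf 1$ when $\rho$ shows that $\alpha<a$, and $\mathsf 0$ otherwise.

Code the states and the roots by integers. The roots have height zero. Unused codes have height one and are mapped to $\mathsf 0$. Write $i_a=(a,0,H_0)$.

The rank and chain of a pair are given by the first applicable rule below.

1. The pairs $\{u,u\}$ and $\{u,Su\}$ have rank zero.
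2. Let $u=(a,t,\rho)$. Suppose that $v=(a+1,t,\rho')$ and $\rho\cup\rho'$ is a partial table without flaws, or that $(a,v)$ is $(0,\mathsf 0)$ or $(\Omega,\mathsf 1)$. The rank is $T-t+1$. The pair is open if $t=T$ and $Su\ne Sv$. Otherwise its chain is $u,Su,Sv,v$.
3. For $a\ge1$, the pair $\{\mathsf 0,i_a\}$ has rank $T+1+a$ and chain $\mathsf 0,\mathsf 0,i_{a-1},i_a$.
4. The pair $\{\mathsf 0,\mathsf 1\}$ has rank $R=T+\Omega+2$ and chain $\mathsf 0,\mathsf 0,i_\Omega,\mathsf 1$.
5. Any other pair has rank $R+\operatorname{ht}(u)+\operatorname{ht}(v)$ and chain $u,Su,Sv,v$.

The condition in rule 2 is preserved by $S$ when $t<T$, and it holds for $\{i_{a-1},i_a\}$. Hence all chains consist of pairs of smaller rank.

For an open pair, the two outcomes differ only if $\rho\cup\rho'$ gives exactly the answers $a$. These answers contain no flaw, so the algorithm returns a solution on them. ∎

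### 4.2. A discrete Morse function on a box

Subdivide $X=[-1,1]\times[0,1]^2\times[0,n_0]^4$ into unit cubes. A cell is *outer* if it lies in one of the two faces $x_1=\pm1$.

**Lemma 4.2.** *There are polynomial-time computable positive integer heights of vertices, positive integer ranks of edges, and selections, with the following properties.*

1. *Each non-outer vertex selects an incident edge whose other end is outer or has smaller height.*
2. *Each edge that is neither outer nor selected either determines an open pair, and is then called open, or selects a square containing it. The other three sides of that square are outer, selected, or of smaller rank.*

*Proof.* Number the corners of $[0,1]^2$ cyclically by $j\in\mathbb Z_4$. A non-outer vertex has the form $(j;u_0,u_1,u_2,u_3)$, and we call the $u_i\in U$ its registers. The *block* $(j,u)$ consists of the vertices at corner $j$ with $u_j=u$. Its *exit* is the vertex whose registers all equal $u$, except that $u_1=Su$ when $j=0$.

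A vertex other than the exit selects the edge that moves its first incorrect register one step toward the exit. The exits of the blocks $(0,\mathsf 0)$ and $(0,\mathsf 1)$ select the edges to $x_1=-1$ and $x_1=1$, respectively. Every other exit selects the edge to corner $j+1$. Property 1 holds if heights are ordered lexicographically by $\operatorname{ht}(u)$, then by $(4-j)\bmod4$, and then by the distance to the exit.

We rank the remaining edges in four successive stages.

*Edges within a block.* Rank these by their distance to the exit. If such an edge is not selected, then some register preceding the one it changes is incorrect. Its two ends therefore select parallel edges. These span a square whose fourth side is closer to the exit.

*Edges that change the corner.* Let the *bundle* $[j;u,v]$ consist of the edges from corner $j$ to corner $j+1$ with $u_j=u$ and $u_{j+1}=v$. Adjacent edges of a bundle span a square whose other two sides lie within blocks. So, once one edge of a bundle has been treated, the others can follow in order of their distance from it. We treat the bundles in the following order.

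- The bundles $[j;u,u]$ with $j\ne0$, and $[0;u,Su]$ with $Su\ne u$, contain a selected edge.
- For $[0;u,u]$ we use the copy of $[0,1]^2$ with all registers equal to $u$.
- For $j\ne j'$, some copy of $[0,1]^2$ has one side in $[j;u,v]$, one in $[j';v,u]$, and two in bundles with equal entries. For $v=Su\neq u$ we use these squares to treat first $[j;v,u]$ with $j\ne0$, then $[j;u,v]$ with $j\ne0$, and then $[0;v,u]$.
- The other bundles $[j;u,v]$ follow in order of the rank of $\{u,v\}$. If this pair has the chain $u,u',v',v$, we use the square with $(u_j,u_{j+1},u_{j+2},u_{j+3})=(u,v,v',u')$. If the pair is open, we declare open the edge whose other two registers vanish.

*Edges at corner $j$ that change $u_j$.* Use the square extending to corner $j+1$. Two of its other sides change the corner, and the third lies within a block.

*Edges in the direction $x_1$.* On each side of $x_1=0$, one such edge is selected. The others follow in order of their distance from it, using squares with one outer side.

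Each rank is a short tuple of computable integers, ordered lexicographically. ∎

Define $\varphi$ on the cells as follows, with $L_1\ll L_2$ large enough.

- Outer cells have value $0$.
- A non-outer vertex has twice its height as its value, and the edge it selects has one less.
- Any other edge has value $L_1$ plus twice its rank, and the square it selects has one less.
- Each remaining cell has value $L_2$ plus its dimension.

Call a cell and the cell it selects a *matched pair*. By Lemma 4.2,
$$\text{$\varphi$ increases from a facet to a non-outer cell, except along matched pairs, where it decreases.}\tag{4.1}$$

### 4.3. Smoothing

Identify each cell with twice its barycenter, a point $\sigma\in\mathbb Z^7\cap2X$. Its dimension is its number of odd coordinates. If $\bar\sigma$ denotes the point of $2X$ nearest to $\sigma$, extend $\varphi$ to $\mathbb Z^7$ by
$$\varphi(\sigma)=\varphi(\bar\sigma)-|\sigma_1-\bar\sigma_1|+\sum_{i>1}|\sigma_i-\bar\sigma_i|.$$
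Let $\operatorname{hat}(t)=(1-|t|)_+$, $\psi(t)=\operatorname{hat}(t/\varrho)/\varrho$ and $\beta=\operatorname{hat}*\psi$. Put
$$\Phi(x)=\sum_{\sigma\in\mathbb Z^7}\varphi(\sigma)\prod_{i=1}^7\beta(x_i-\sigma_i).$$

**Lemma 4.3.** *For small $\varrho$, the gradient of $\Phi$ is moderate, and the following hold.*

1. *If $|x_1|\ge1+\varrho$, then $\operatorname{sign}(x_1)\,\partial_1\Phi\le-1$. If $i>1$ and $x_i$ lies at least $\varrho$ outside its range in $2X$, then $\operatorname{sign}(x_i)\,\partial_i\Phi=1$.*
2. *Every $\frac12$-pass of $\Phi$ is within $\varrho$, in each coordinate, of an open edge.*

*Proof.* The derivative $\partial_i\Phi(x)$ is a convex combination of the differences $\varphi(\sigma+\mathbf e_i)-\varphi(\sigma)$ near $x$. This gives the gradient bound and the first statement.

Let $x$ be a $\frac12$-pass, and let $I$ be the set of coordinates of $x$ at distance more than $\varrho$ from $\mathbb Z$. Rounding the other coordinates puts $x$ in a face of the lattice with directions $I$. By the first statement, the corners of this face are non-outer cells.

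Suppose that $I\ne\emptyset$. We claim that, in some direction $i\in I$, all differences along the face have the same strict sign. This is clear if $|I|=1$. Otherwise, by (4.1), it suffices to find a direction containing no matched pair. Let $\sigma$ be the corner of least dimension.

If $\dim\sigma\ge1$, then no other corner selects a cell, so at most one direction contains a matched pair. If $\sigma$ is a vertex, let $\sigma^i$, $i\in I$, be the adjacent corners, and choose $i$ maximizing $\varphi(\sigma^i)$. A matched pair in direction $i$ is either $(\sigma,\sigma^i)$, or some $\sigma^j$ together with the square spanned by $\sigma^i$ and $\sigma^j$. In both cases (4.1) gives $\varphi(\sigma^i)<\varphi(\sigma^j)$ for some $j$, which is impossible.

The claim follows. Differences outside the face have total weight $O(\varrho)$, so $|\partial_i\Phi(x)|\ge1-O(\varrho)$, a contradiction.

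Thus $x$ is within $\varrho$ of a cell $\sigma$. Let $d_i^+$ and $d_i^-$ be the forward and backward differences at $\sigma$, and put $t_i=\int_{-\infty}^{x_i-\sigma_i}\psi$. Then
$$\partial_i\Phi=t_id_i^++(1-t_i)d_i^-+O(\varrho),\qquad \partial_i^2\Phi=\psi(x_i-\sigma_i)\big(d_i^+-d_i^-+O(\varrho)\big),$$
and the mixed derivatives are $O(1)$. If $\sigma$ is matched in direction $i$, then $d_i^+$ and $d_i^-$ have the same strict sign, which is again impossible.

So $\sigma$ is unmatched, and $d_i^-\ge1$, $d_i^+\le-1$ for each odd coordinate. The bound $|\partial_i\Phi|\le\frac12$ then gives $\min(t_i,1-t_i)\ge c$. Hence $\psi(x_i-\sigma_i)\ge c/\varrho$ and $\partial_i^2\Phi\le-c/\varrho$. Two odd coordinates would give $\theta_2(D^2\Phi)<-\frac12$. The only unmatched non-outer cells of dimension at most one are the open edges. ∎

## 5. From Mountain Passes to the $p$-Laplacian Eigenvalue Problem

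We now prove Theorem 3.2. Sections 5.1 and 5.2 replace $\Phi$ by a function of the following explicit form. Sections 5.3 and 5.4 realize that function on a graph.

**Proposition 5.1.** *Let $p>3$. One can compute in polynomial time numbers $\alpha_i>0$ and a polynomial $Q$ of degree two, with $z^2$-coefficient $\frac14$, such that*
$$\Psi(y,z)=\sum_{i=1}^n\alpha_i|y_i|^p-|z|^p+Q(y,z),\qquad (y,z)\in\mathbb R^n\times\mathbb R, \tag{5.1}$$
*encodes the instance. All coefficients and all $1/\alpha_i$ are moderate.*

### 5.1. A function on a sphere

A *cubic step* is a monotone, piecewise cubic $C^2$ function that passes from $0$ to $1$ on a given interval. Let $\chi$ be a cubic step on $[\frac14,\frac12]$. For $x=(x_0,x')\in\mathbb R\times\mathbb R^7$ put
$$\Theta(x)=\kappa^{3/2}\chi(x_0)\Phi(x'/\kappa),\qquad g(x,z)=\tfrac14z^2-|z|^p-zx_1-x_0 .$$
We will use repeatedly that
$$|\partial_zg|\le1\quad\Longrightarrow\quad|z|\le1+|x_1|. \tag{5.2}$$

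**Lemma 5.2.** *For small $\kappa$, the function $G=g+\Theta$ on $\mathbb S^7\times\mathbb R$ encodes the instance.*

*Proof.* Take a $\kappa^2$-pass. The equation in $z$ reads $x_1=z/2-p\phi(z)+O(\kappa^2)$, and it gives $|z|\le1$. Since $D\Theta=O(\kappa^{1/2})$, the equation in $x$ gives
$$x=\pm\frac{\mathbf e_0+z\mathbf e_1}{\sqrt{1+z^2}}+O(\kappa^{1/2}).$$
With the minus sign, $\Theta$ vanishes near $x$ and the Hessian in $x$ is at most $-\frac12$, which is excluded. With the plus sign, the two expressions for $x_1$ give $z=O(\kappa^{1/2})$, because $1/\sqrt{1+z^2}\ge1/\sqrt2>\frac12$. Hence $x'=o(1)$ and $z=(2+o(1))x_1+O(\kappa^2)$.

In the chart $x'$ we therefore have
$$\partial_iG=\pm(1+o(1))x_i+\kappa^{1/2}\partial_i\Phi(x'/\kappa)+O(\kappa^2),$$
with the minus sign only for $i=1$. Suppose that $x'/\kappa$ satisfies one of the conditions in Lemma 4.3(1). Then the first two terms have the same sign, and $|\partial_iG|\ge\kappa^{1/2}/2$, which is impossible.

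So $x'$ and $z$ are $O(\kappa)$, and $D\Phi(x'/\kappa)=o(1)$. The Hessian in $x'$ is $\kappa^{-1/2}D^2\Phi+O(1)$. Thus $x'/\kappa$ is a $\frac12$-pass of $\Phi$. ∎

### 5.2. A sum of $p$-th powers

A *program* is a list of polynomially many functions on $[-1,1]^8$, all with moderate values, beginning with $1,x_0,\dots,x_7$. Each later function is a product of two earlier ones, or a linear combination of earlier ones with moderate rational coefficients.

By the chain rule and induction along the list, the first two derivatives of these functions are moderate. In the same way, small errors of size $\delta$ in the steps change all the functions by $O(\delta)$ in $C^2$. We refer to this property as *stability*. The next lemma is proved in Appendix A.

**Lemma 5.3.** *If $1/\delta$ is moderate, one can construct in polynomial time a program whose last function $\tilde\Theta$ satisfies $\|\tilde\Theta-\Theta\|_{C^2}\le\delta$.*

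*Proof of Proposition 5.1.* We proceed in four steps.

*Step 1: homogeneous layers.* Let $\xi=(x,t)\in\mathbb R^9$ be layer zero. We introduce variables $y_j$ in layers $1,\dots,L$. Each has an intended value $\ell_j^2$, where $\ell_j$ is a linear form in the preceding layer. Since $4ab=(a+b)^2-(a-b)^2$, any product of two linear forms on one layer can be made a linear form on the next.

On layer one, represent the constant $1$ by $|\xi|^2/2$ and the input $x_i$ by $tx_i$. On each later layer, perform one step of the program, and carry the earlier values forward by multiplying them by the representative of $1$.

Let $y(\xi)$ be the resulting values. On the sphere $|\xi|^2=2$ they simulate the program at the point $tx\in[-1,1]^8$, so they are moderate. Each $y_j(\xi)$ is homogeneous of degree $d_j=2^{\text{layer of }j}$. Hence $y(\xi)$ is moderate on the whole ball $|\xi|^2\le2+2^{-L}$.

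Let $\ell_*$ be the linear form on the last layer that represents $M+\tilde\Theta/(2M)$. For small $\delta$ and large $M$, the function $\ell_*^2-M^2$ is as close to $\Theta$ as we wish, in $C^2$, on $\{|x|=t=1\}$.

*Step 2: a quartic with no distant passes.* Put $v=(\xi,y)$, $e_j=y_j-\ell_j^2$ and
$$\Pi=\tfrac14(|x|^2-1)^2+(t-1)^2,\qquad P_4=\sum_i\xi_i^4+\sum_j\big[(y_j+\ell_j)^4+(y_j-\ell_j)^4+y_j^4\big].$$
With $1\ll K_0\ll K_1$, define
$$F(v,z)=K_0\Pi+K_1\sum_je_j^2+\ell_*^2+K_1^{-1}P_4+g(x,z).$$
We claim that $F$ encodes the instance. Consider the derivation $\mathcal D=\sum_i\xi_i\partial_{\xi_i}+\sum_jd_jy_j\partial_{y_j}$. It satisfies
$$\mathcal De_j=d_je_j,\qquad \mathcal D\ell_*^2\ge0,\qquad \mathcal D\Pi=|\xi|^2-2+(|x|^2-1)^2+(t-1)^2 .$$
It also satisfies $\mathcal DP_4\ge\sum_iv_i^4$, because each bracket in $P_4$ equals $3y_j^4+12y_j^2\ell_j^2+2\ell_j^4$.

At a $\delta'$-pass with $\delta'$ small enough, $\mathcal DF\le2^L\delta'|v|\le1+K_1^{-1}\mathcal DP_4$. Together with (5.2), this gives
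$$K_0(|\xi|^2-2)+K_1\sum_je_j^2\le2+2|\xi|^2 .$$
Hence $|\xi|^2\le2+6/(K_0-2)$ and $\sum_je_j^2\le(2K_0+2)/K_1$. By stability, $y$ is close to $y(\xi)$.

Apply Lemma 3.6 to the slice on which all the $e_j$ are constant. As $K_1$ grows, $(\xi,z)$ becomes an $o(1)$-pass of
$$K_0\Pi+\ell_*(y(\xi))^2+g .$$
In particular $D\Pi=O(1/K_0)$. So $t$ is within $O(1/K_0)$ of $1$, and $|x|$ is within $O(1/K_0)$ of $0$ or $1$. Near $x=0$ the Hessian in $x$ is at most $-K_0/2$, which is excluded. Slicing again, with $|x|$ and $t$ constant, gives a pass of $G$. Lemma 5.2 proves the claim.

*Step 3: positive fourth powers.* The terms of $F$ of degree greater than two in $v$ come from $P_4$, $|x|^4$, $\ell_j^4$ and $y_j\ell_j^2$. We have
$$3|x|^4=2\sum_ix_i^4+2^{-8}\sum_{\pm}(\pm x_0\pm\dots\pm x_7)^4,\qquad 6y\ell^2=(y+\ell)^3+(y-\ell)^3-2y^3 .$$
Each of these cubes is accompanied in $P_4$ by the fourth power of the same linear form. Moreover, $ar^4+br^3$ differs from $a(r+b/4a)^4$ by a quadratic polynomial. Therefore
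$$F=\sum_j a_jL_j(v)^4+Q_0(v)+g(x,z),$$
where $a_j>0$, $Q_0$ is quadratic, and the $L_j$ are affine forms whose linear parts include all the coordinates.

*Step 4: from fourth powers to $p$-th powers.* Let
$$h(r)=\frac{|1+r|^p+|1-r|^p-2-p(p-1)r^2}{2\binom p4}=r^4+O(r^6).$$
Since $p>3$, the function $|r|^{p-2}$ is strictly convex, and so $h''(r)>0$ for $r\ne0$. It follows that $h_s(r)=s^{-4}h(sr)$ satisfies
$$rh_s'(r)\ge c_p\min(r^4,|r|^3)\qquad\text{for all }0<s\le1 .$$
Let $F_s$ be obtained from $F$ by replacing each $L_j^4$ with $h_s(L_j)$. At a pass of $F_s$, this inequality and (5.2) give $v\cdot D_vF_s\ge c|v|^3-C(1+|v|^2)$, uniformly in small $s$. The passes of $F_s$ are therefore bounded independently of $s$. On that bounded set $F_s=F+O(s^2)$ in $C^2$, so $F_s$ encodes the instance.

We can write $F_s=\sum_{i=1}^n\alpha_i|Y_i(v)|^p+Q_1(v)+g$, where $Y$ is an injective affine map and $Q_1$ is quadratic. From now on $y$ denotes a free variable in $\mathbb R^n$. Let $v(y)$ be the least-squares solution of $Y(v)=y$, and let $x(y)$ be its $x$-component. Set
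$$\Psi(y,z)=\sum_i\alpha_i|y_i|^p+Q_1(v(y))+g(x(y),z)+K_2|y-Y(v(y))|^2 .$$
In the direction $y-Y(0)$ the last term has nonnegative derivative. By (5.2), the first term dominates the others for large $y$. So the passes are bounded independently of $K_2$, and they satisfy $y-Y(v(y))=O(1/K_2)$. Slicing with this difference held constant gives a pass of $F_s$. ∎

### 5.3. Construction of the graph

We allow potentials of either sign. Adding the same constant to $\lambda$ and to every potential leaves $A$ unchanged, so at the end they can be made positive and realized by edges to the boundary.

Put $I=\{0,\dots,n\}$, $y_0=0$ and $P=\binom p2$. Write
$$Q=\tfrac14z^2-z\sum_{i\ge1}\beta_iy_i+\sum_{0\le i<j\le n}q_{ij}(y_i-y_j)^2+\text{affine terms}.$$
By adding independent terms $|y_i|^p+y_i^2$, we may assume that $n\ge5k^2$. By rescaling $y$, we may assume that $\sum_{i\ge1}|\beta_i|\le1/(10(n+1))$. Put
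$$\beta_0=-\sum_{i\ge1}\beta_i,\qquad\Gamma=P+2\max|q_{ij}|,\qquad\Gamma_l=l\,\Gamma\Big/\binom{k-1}2\quad(1\le l\le k-2),$$
so that $\sum_l\Gamma_l=\Gamma$.

The nodes, and the values of a reference function $f^*$, are as follows.

| Nodes | Value of $f^*$ |
|---|---|
| the elements of $I$ | $1$ |
| one node $\mathsf z$ | $0$ |
| $\mathsf s_1,\dots,\mathsf s_{k-2}$ | $-1$ |
| one *mediator* for each pair $i<j$ in $I$ | $1-100^{-m}$ for the $m$-th mediator |
| $k$ *probes* for each $i\in I$ | $1/2$ |

The nodes in the last three rows are called *light*.

A *balanced edge* of weight $w$ between nodes $u,v\ne\mathsf z$ is the energy
$$w\Big(|f_u-f_v|^p-\frac{\phi(f_u^*-f_v^*)}{\phi(f_u^*)}|f_u|^p-\frac{\phi(f_v^*-f_u^*)}{\phi(f_v^*)}|f_v|^p\Big).$$
In the coordinates $f_v=f_v^*(1+y_v)$ and $f_{\mathsf z}=z$, its second-order Taylor polynomial at $f^*$ is
$$Pw|f_u^*-f_v^*|^{p-2}f_u^*f_v^*\,(y_u-y_v)^2 .$$
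We call the coefficient of $(y_u-y_v)^2$ its *conductance*. It is negative when $f^*$ changes sign along the edge.

A balanced edge from $\mathsf z$ to a node $v$ with $f_v^*=\pm1$ is the energy $w(|f_{\mathsf z}-f_v|^p-|f_v|^p)$. Its Taylor polynomial is $w(\mp pz+Pz^2\mp2Pzy_v)$.

Let $\mathcal J_1$ be the sum of the following balanced edges.

1. Each $\mathsf s_l$ is joined to every node of $I$, with conductance $-(n+1)\Gamma_l$.
2. The mediator of $\{i,j\}$ is joined to $i$ and to $j$, with conductance $2(\Gamma+q_{ij})$.
3. The $m$-th probe, in an enumeration of all the probes, is joined to its node of $I$ with weight $2^{-m}$.
4. The node $\mathsf z$ is joined to $\mathsf s_1$ with weight $a$, and to each $i\in I$ with weight $a_i=a/(n+1)+\beta_i/(2P)$.

Here $a>0$ solves $2Pa+P^2a^2/((n+1)^2\Gamma_1)=\frac14$. Thus $\frac19\le Pa\le\frac18$, all $a_i$ are positive, and $\sum_ia_i=a$. In particular, $\mathcal J_1$ and its gradient vanish at $f^*$.

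We now complete the squares in the light variables. The edges of type 1 leave $-\Gamma\sum_{i<j}(y_i-y_j)^2$. Those of type 2 leave $\sum_{i<j}(\Gamma+q_{ij})(y_i-y_j)^2$, and those of type 3 leave nothing. By the choice of $a$ and $a_i$, those of type 4 add $\frac14z^2-z\sum_i\beta_iy_i$. The Taylor polynomial of $\mathcal J_1$ on $\{f_0=1\}$ is therefore
$$\text{(quadratic part of $Q$)}+\sum_{v\text{ light}}\sigma_v\tilde y_v^2. \tag{5.3}$$
Here $\tilde y_v$ is $y_v$ minus a linear form in $(y_1,\dots,y_n,z)$, and $|\sigma_v|\ge c$. The coefficient $\sigma_v$ is negative exactly at the $k-2$ nodes $\mathsf s_l$.

Choose a linear combination $\mathcal J_2$ of the functions $|f_i|^p-|f_0|^p$ and $|f_{\mathsf z}-f_0|^p-|f_0|^p$ whose linear part at $f^*$, on $\{f_0=1\}$, is that of $Q$. Note that $\mathcal J_2(f^*)=0$. With a last small parameter $\eta$, put
$$\tau=\eta^{p-2},\qquad\zeta=\eta^{p+1},\qquad\varepsilon=\eta^{p+2},$$
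and define
$$\mathcal J=\sum_{i\ge1}\alpha_i|f_i-f_0|^p-|f_{\mathsf z}|^p+\tau(\mathcal J_1+\eta\mathcal J_2)+\zeta\sum_{\{u,v\}}|f_u-f_v|^p. \tag{5.4}$$
The last sum runs over all pairs of nodes. For small $\eta$ all edge weights are positive. We round the numbers $\omega=w^{1/p}$ to rationals so that $A$ and $Af$ change by at most $\varepsilon$. It then suffices to study the solutions for (5.4) with tolerance $2\varepsilon$.

For a light node $v$, let $W_v$ be the total weight of its edges to $I$ in $\mathcal J_1$. These edges give it the potential $\gamma_v=-W_v\phi(1-1/f_v^*)$. Call $\Lambda_v=W_v+\gamma_v$ its *frequency*.

- The $m$-th probe has frequency $2^{1-m}$.
- The mediators have frequencies above $2$, each more than twice the preceding one.
- The node $\mathsf s_l$ has frequency $-(2-2^{2-p})(n+1)^2\Gamma_l/P\le-5n\Gamma/P$.

Thus the frequencies are at distance at least $c$ from each other and from zero.

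Finally, the potentials of mediators and probes are positive. At a node of $I$, the edges of type 1 contribute $-2(n+1)\Gamma/P$ to the potential of $\mathcal J_1$, and each other type contributes at least $-\Gamma/P$. Hence
$$b_v\ge-3n\tau\Gamma/P\qquad\text{for all }v\notin Z:=\{\mathsf z,\mathsf s_1,\dots,\mathsf s_{k-2}\}. \tag{5.5}$$

### 5.4. Location of all eigenpairs of index $k$

**Proposition 5.4.** *For small $\eta$, every solution $(\lambda,f)$ for (5.4), with index $k$ and tolerance $2\varepsilon$, satisfies*
$$|f_0|\ge c,\qquad f/f_0=f^*+O(\eta),\qquad\lambda=O(\eta^p).$$

*Proof.* Put $\Lambda=\lambda/\tau$. We will use the identity
$$f_vA_{vv}=(Af)_v+\sum_uw_{uv}|f_u-f_v|^{p-2}f_u . \tag{5.6}$$

*Step 1: low eigenvalues have smaller index.* Suppose that $\Lambda\le-4n\Gamma/P$. By (5.5), $b_v-\lambda\ge\tau$ outside $Z$. Choose a node $v$ with $|f_v|=1$. Since $f_v(Af)_v\ge b_v-\lambda$, this node belongs to $Z$. For $\xi$ vanishing on $Z$, formula (2.1) gives
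$$\langle\xi,A\xi\rangle\ge\sum_{u\notin Z}\big(\zeta|f_u-f_v|^{p-2}+\tau|f_u|^{p-2}\big)\xi_u^2\ge2^{2-p}\zeta|\xi|^2 .$$
As $|Z|=k-1$, we obtain $\theta_k(A)>2\varepsilon$, a contradiction.

*Step 2: high eigenvalues have larger index.* Suppose that $\Lambda$ exceeds a large moderate constant independent of $\eta$. The equations at $\mathsf z$ and at the light nodes show that $|f|<1$ there. After a change of sign, we thus have $f_i=1$ for some $i\in I$.

At a probe $v$ of $i$, with weight $w$ in $\mathcal J_1$, the equation is
$$w\phi(f_v-1)-(\Lambda-w)\phi(f_v)=o(1).$$
It forces $f_v<0$, and then (5.6) gives $A_{vv}\le-\tau w/2$. The entries of $A$ between different probes are $O(\zeta)$. The $k$ probes of $i$ therefore give $\theta_k(A)\le-c\tau$, a contradiction.

*Step 3: reduction to a star.* We now know that $\Lambda=O(1)$. The equations at $\mathsf z$ and at the nodes $i\ge1$ give $f_{\mathsf z}=o(1)$ and $f_i-f_0=o(1)$. The equations at the light nodes, and the sum of the equations over $I$, become
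$$W_v\phi(f_v-f_0)+(\gamma_v-\Lambda)\phi(f_v)=o(1), \tag{5.7}$$
$$\sum_{v\text{ light}}W_v\phi(f_0-f_v)+\big(\gamma-(n+1)\Lambda\big)\phi(f_0)=o(1), \tag{5.8}$$
where $\gamma$ is a constant. The left-hand sides vanish at $(\Lambda,f)=(0,f^*)$.

Suppose that $|f_0|\le\rho$ for a small $\rho$. Then $|f_u|=1$ at some light node $u$. By (5.7),
$$(\Lambda_v-\Lambda)\phi(f_v)=O(\rho)+o(1)$$
at every light node $v$. So $\Lambda$ is close to $\Lambda_u$. Since the frequencies are separated, $\phi(f_v)=O(\rho)+o(1)$ at the other light nodes. Now (5.8) gives $W_u=O(\rho)+o(1)$. This proves that $|f_0|\ge c$.

Divide $f$ by $f_0$, which changes the tolerance by a moderate factor. From (5.7) we get $c\le|f_v|\le C$ and
$$\frac1{f_v}=r_v(\Lambda)+o(1),\qquad r_v(\Lambda):=1-\phi^{-1}\Big(\frac{\Lambda-\gamma_v}{W_v}\Big). \tag{5.9}$$
The function $r_v$ is strictly decreasing, vanishes at $\Lambda_v$, and satisfies $r_v(0)=1/f_v^*$. By (5.9), $|r_v(\Lambda)|\ge c$.

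*Step 4: the remaining larger indices.* Let $\Lambda_*$ be the least positive frequency, and suppose that $\Lambda>\Lambda_*$. By (5.9), $f$ is negative at the node of frequency $\Lambda_*$, and $-1+c\le f_{\mathsf s_l}<0$ for every $l$. By (5.6), $A_{vv}\le-c\tau$ at these $k-1$ nodes.

The equation at $\mathsf z$ reads
$$(1+\lambda)\phi(f_{\mathsf z})=-\tau a\big(1+\phi(f_{\mathsf s_1})+o(1)\big).$$
Hence $|f_{\mathsf z}|\ge c\tau^{1/(p-1)}$ and $A_{\mathsf z\mathsf z}\le-c\tau^{(p-2)/(p-1)}$. Among these $k$ nodes, the entry of $A$ between $\mathsf z$ and $\mathsf s_1$ is $O(\tau)$, and the other off-diagonal entries are $O(\zeta)$. Since $\tau^{(p-2)/(p-1)}\gg\tau$, we again obtain $\theta_k(A)\le-c\tau$, a contradiction.

Thus $\Lambda$ lies in the interval $(-4n\Gamma/P,\Lambda_*)$, which contains no frequency. On this interval the function
$$\Lambda\mapsto\sum_vW_v\phi\big(1-1/r_v(\Lambda)\big)+\gamma-(n+1)\Lambda$$
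decreases with slope at most $-1$ and vanishes at zero. By (5.8) and (5.9), its value is $o(1)$. Therefore $\Lambda=o(1)$ and $f=f^*+o(1)$.

*Step 5: the size of the error.* Let $d$ be the maximum of $|f-f^*|$ on $I\cup\{\mathsf z\}$, let $d'$ be its maximum on the light nodes, and put $\bar d=d+d'+\eta=o(1)$. Since $\lambda\|f\|_p^p=\mathcal J(f)+O(\varepsilon)$, we have $\lambda=O(d^p+\tau\bar d^2)$.

The equations at $\mathsf z$ and at the nodes $i\ge1$ give $d^{p-1}=O(\tau\bar d+|\lambda|)$. Combining these two estimates,
$$d^{p-1}=O(\tau\bar d),\qquad\lambda=O(\tau\bar d^2).$$
By (5.3), the equations at the light nodes give $d'=O(d+\eta+\bar d^2)$, so $\bar d=O(d+\eta)$. Hence $d^{p-1}=O(\eta^{p-2}(d+\eta))$. This yields $\bar d=O(\eta)$ and $\lambda=O(\eta^p)$. ∎

*Proof of Theorem 3.2.* Take any solution of $\mathrm{Eig}(p,k)$ on the graph just constructed. Normalize it by $f_0=1$, and write $f_v=f_v^*(1+\eta y_v)$ and $f_{\mathsf z}=\eta z$. By Proposition 5.4, the new variables are $O(1)$ and $\lambda=O(\eta^p)$. By (5.3) and (5.4),
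$$\eta^{-p}\big(\mathcal J-\lambda\|f\|_p^p\big)=\Psi(y_1,\dots,y_n,z)+\sum_{v\text{ light}}\sigma_v\tilde y_v^2+\text{const}+O(\eta)$$
in $C^2$ near our point.

The left-hand side has gradient $o(1)$. Its Hessian satisfies $\theta_k\ge-o(1)$, because restriction to $\{f_0=1\}$ does not decrease $\theta_k$. On the right, the variables $\tilde y_v$ are independent of those of $\Psi$, and they supply $k-2$ negative directions. Therefore $(y_1,\dots,y_n,z)$ is an $o(1)$-pass of $\Psi$. For small $\eta$, Proposition 5.1 turns it into a solution of the original instance. ∎

## 6. The First Two Linear Indices

This section proves Theorem 3.3. For $\lambda=\mathcal R_p(f)$ and $c\le\|f\|_\infty\le C$ we have
$$D\mathcal R_p=\frac{p\,Af}{\|f\|_p^p},\qquad D^2\mathcal R_p=\frac{p(p-1)A}{\|f\|_p^p}+O(|D\mathcal R_p|). \tag{6.1}$$
On this set the third derivatives of $\mathcal R_p$ are moderate.

### 6.1. Index one

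The minimum of $\mathcal R_p$ is attained at some $f\ge0$. On nonnegative functions, $\mathcal J$ is convex in the variables $f_u^p$; this is the classical hidden convexity, see [2]. The ellipsoid method [11] on the simplex therefore finds a minimizer up to any error whose inverse is moderate.

By Taylor's formula, such a point has small gradient and almost nonnegative Hessian. By (6.1), $Af$ is small and $\theta_1(A)$ is almost nonnegative. Finally, $\theta_1(A)\le|Af|/|f|$.

### 6.2. Index two belongs to PLS

Join all pairs of internal nodes by additional edges so weak that $A$ and $Af$ change by at most $\varepsilon/4$. For a sign-changing function $g=g^+-g^-$, define
$$\mathcal T(g)=\max_{|t|\le1}\mathcal R_p(g+t|g|).$$
This value does not change if $g^+$ and $g^-$ are rescaled separately, so we may normalize $\max g=1$ and $\min g=-1$.

Parametrize the functions in the maximum by the fraction $s$ of $\|\cdot\|_p^p$ carried by their positive part. Then $\mathcal R_p$ is an affine function of $s$, plus one term $w(\alpha s^{1/p}+\beta(1-s)^{1/p})^p$ for each sign-changing edge. The second derivative of this term is
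$$-\tfrac{p-1}p\,w\alpha\beta\,(s(1-s))^{1/p-2}\big(\alpha s^{1/p}+\beta(1-s)^{1/p}\big)^{p-2}.$$
For the edge joining a maximum of $g$ to a minimum, we have $w,\alpha,\beta\ge c$. So the function of $s$ is strongly concave, and its maximizer lies in $[c,1-c]$. The maximizing function $f$, with $\|f\|_p=1$, can be found by bisection. It satisfies
$$\|f^\pm\|_p\ge c,\qquad\mathcal R_p(f+t|f|)\le\mathcal R_p(f)-ct^2\quad(|t|\le1). \tag{6.2}$$

Let $f'=f+h\xi$, with $|\xi|=1$ and $h>0$ small. Then $f'+t|f'|=f+t|f|+h\xi+O(h|t|)$, and (6.2) gives
$$\mathcal R_p(f'+t|f'|)\le\mathcal R_p(f)+h\,D\mathcal R_p(f)\xi-ct^2+C(h|t|+h^2). \tag{6.3}$$
Choose $\varepsilon_2\ll\varepsilon$ and then $\varepsilon_1\ll\varepsilon_2^2$. There are three cases.

If $|D\mathcal R_p(f)|\ge\varepsilon_1$, take $\xi$ opposite to the gradient and $h=c\varepsilon_1$. By (6.3), $\mathcal T(f')\le\mathcal T(g)-c\varepsilon_1^2$.

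Suppose next that $|D\mathcal R_p(f)|<\varepsilon_1$ and $\theta_2(D^2\mathcal R_p(f))\le-\varepsilon_2$. Choose $\xi$ in the span of the first two eigenvectors with $D^2\mathcal R_p[\xi,|f|]=0$, and take $h=c\varepsilon_2$. For $|t|\ge C'h$, with $C'$ large, (6.3) gives a decrease of at least $h^2$. For $|t|\le C'h$, we use Taylor's formula and the inequality $D^2\mathcal R_p[|f|,|f|]\le0$ to get
$$\mathcal R_p(f'+t|f'|)\le\mathcal R_p(f)-\tfrac12\varepsilon_2h^2+O(\varepsilon_1h+h^3).$$
So $\mathcal T$ decreases by at least $c\varepsilon_2^3$.

In the remaining case, (6.1) gives $Af=O(\varepsilon_1)$ and $\theta_2(A)\ge-O(\varepsilon_2)$. By (6.2), $A\le O(\varepsilon_1)$ on the plane spanned by $f$ and $|f|$, so $\theta_2(A)\le O(\varepsilon_1)$. Thus a multiple of $f$ is a solution.

The function $\mathcal T$ has a moderate Lipschitz constant on normalized functions. We may therefore round $g$, $\mathcal T$ and the tests above to polynomially many digits, and we obtain a PLS procedure.

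### 6.3. Index two is PLS-hard

A PLS instance gives a map $S$ on a set $U$, and a height that decreases along $S$ except at its fixed points. These fixed points are solutions. We repeat the construction without the first coordinate of $X$ and without the variable $z$. Passes are now defined with $\theta_1$ in place of $\theta_2$, and Lemma 3.6 holds with lines in place of planes.

On $[0,1]^2\times[0,n_0]^4$, vertices select edges as in Lemma 4.2. The exception is the exit of each block $(0,u)$ with $Su=u$, which selects nothing. No edge selects a square. The proof of Lemma 4.3 shows that a pass lies near an unmatched cell with no odd coordinate. Such a cell is one of these exits, and it gives a solution.

In Sections 5.1 and 5.2 we use $g=-x_0$ on $\mathbb S^6$. The proofs apply with the terms containing $z$ deleted, and they give (5.1) without $z$.

In Section 5.3 we omit $\mathsf z$ and use a single node $\mathsf s_1$, with $\Gamma_1=\Gamma$. Then $Z=\{\mathsf s_1\}$ again has $k-1$ elements. In Step 4 of Proposition 5.4, the two negative directions are given by $\mathsf s_1$ and the node of frequency $\Lambda_*$. The other steps are unchanged. In the final argument $\mathsf s_1$ supplies one negative direction, so $\theta_2(A)\ge-2\varepsilon$ gives $\theta_1(D^2\Psi)\ge-o(1)$. This completes the proof of Theorem 3.3. ∎

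## 7. Conclusions

For rational $p>3$, the linear index separates three computational regimes. The first eigenpair is governed by convexity, and index two by local search. From index three on, the eigenproblem contains every problem in $\mathcal F$. On the graphs of Section 5, every eigenpair of index $k$ reveals a solution. By [6], so does every differentiable saddle point of $\mathcal E_{p,k}$. Corollary 3.4 thus limits the general guarantees that can be expected from the gradient scheme of [6], or from any replacement for it.

Three questions remain. First, the hardness proof needs $p>3$ in Step 4 of Proposition 5.1, and we prove no hardness for $2<p\le3$. Second, the weights and the tolerance in our instances span exponentially many scales, so the results do not cover unweighted graphs or coarse tolerances. Third, we have not shown that $\mathrm{Eig}(p,k)$ belongs to $\mathcal F$ for $k\ge3$, which would turn Theorem 3.2 into a completeness result.

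## Appendix A. Technical results

*Proof of Lemma 2.4.* Each algorithm below stops if it meets a flaw.

For PLS, let the run perform local search for more steps than the range of the potential. Bisection finds a step at which the potential does not decrease, and this step gives a solution.

For PPP, write $[n]=\{0,\dots,n-1\}$ and let $\pi:[n]\to[n-1]$ be given. The run lists, row after row, the partial sums $s(y,x)=\#\{x'<x:\pi(x')<y\}$. Bisection confirms that the table has $s(0,n)=0$ and $s(n-1,n)=n$. It then finds $y$ with $s(y+1,n)-s(y,n)\ge2$. Finally, it finds two values of $x$ at which the difference of these two rows increases. Both are mapped to $y$.

For PPA, let $\pi$ be an involution of $[n]$ with $n$ odd, and use $s(y,x)=\#\{x'<x:\max(x',\pi(x'))<y\}$. Bisection finds $y$ for which $s(y+1,n)-s(y,n)$ is odd. The true difference of these rows changes only at $y$ and $\pi(y)$, so it can be computed directly. Its final value is even unless $\pi(y)=y$. Hence $y$ is a fixed point, or one more bisection finds a flaw. ∎

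*Proof of Lemma 5.3.* We first compute $\Theta$ exactly, allowing the additional operation $r\mapsto|r|^3$. With it we can evaluate $\beta$ and every cubic step. It suffices to compute $\Phi(u)$ for $u\in[-1/\kappa,1/\kappa]^7$.

Split the sum defining $\Phi$ into the $4^7$ residue classes of $\sigma$ modulo $4$. Each class contributes at most one nonzero term, that of its point nearest to $u$. We find this point by binary search in each coordinate, comparing $u_i$ with midpoints between consecutive members of the class.

Each comparison is made by a cubic step, which returns the exact bit when $u_i$ is at distance at least $\frac14$ from the midpoint. We also compute a flag, which is $0$ when this distance is at most $\frac14$ and $1$ when it is at least $\frac12$. We evaluate the Boolean circuit for $\varphi$ on the resulting bits, using gates $1-ab$, which preserve $[0,1]$. We multiply the result by $\prod_i\beta(u_i-\sigma_i)$ and by all the flags.

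If all the distances are at least $\frac12$, the result is exact. Otherwise, the first smaller distance is to a true midpoint, so the true contribution of the class is zero. The computed contribution is zero as well: either a flag vanishes, or all the bits are exact and a factor $\beta$ vanishes. All intermediate values are moderate.

Since $|r|^3$ has Lipschitz second derivative, stability also holds for these extended programs. After scaling, it remains to approximate $|r|^3$ in $C^2[-1,1]$ with exponentially small error. We use $r^3s_j(r)$, where the $s_j$ are the Newton–Schulz iterates
$$s_0=r,\qquad s_{j+1}=\tfrac12s_j(3-s_j^2).$$
By induction, $|s_j|\le1$, $|s_j'|\le(3/2)^j$ and $|s_j''|\le4(9/4)^j$. On $|r|\le1.4^{-j}$ the error in $C^2$ is therefore exponentially small in $j$, because $1.4^2>3/2$ and $1.4^3>9/4$.

For $|r|\ge1.4^{-j}$, the iterates grow by a factor of at least $1.468$ until they exceed $\frac14$ in modulus. This takes at most $0.9j+1$ steps. After that they converge quadratically, since $1-|s_{i+1}|\le\frac32(1-|s_i|)^2$. The recursions
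$$s_{i+1}'=\tfrac32(1-s_i^2)s_i',\qquad s_{i+1}''=\tfrac32(1-s_i^2)s_i''-3s_i(s_i')^2$$
then show that $s_j-\operatorname{sign}(r)$, $s_j'$ and $s_j''$ are all exponentially small there. Polynomially many iterations suffice. ∎
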